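# LLM Cache Bandit under Arbitrary Arrivals: Near-Optimal Regret for Heterogeneous Query Sizes without Prefetching

Claude

*Autonomous unpublished manuscript*

## Abstract

In the LLM cache bandit problem, queries have different sizes, their random costs are seen only on misses, and an answer can be stored only when its query arrives. Yang, Xie, Lian and Chen proved regret $\widetilde O(\sqrt{MNT})$ for i.i.d. arrivals, where $M$ is the capacity and $N$ is the number of distinct queries. We remove both the i.i.d. assumption and the dependence on $N$. For integer sizes, bounded stochastic costs and any arrival sequence fixed in advance, our policy has expected regret $O(\sqrt{kT}\log^2(3MT))$ against every feasible static cache with at most $k$ entries. The policy takes $k$, $M$ and $T$ as input, and $k=\min\{M,T\}$ always suffices. It needs no approximation factor and no extra capacity, and it runs in expected time polynomial in $M$ and $T$. Up to the logarithmic factor, the bound matches the lower bound for equal sizes, known costs and i.i.d. arrivals. The knapsack structure is essential: under general downward-closed constraints, forbidding prefetching can raise the regret from $O(\sqrt{kT})$ to $\Omega(k\sqrt T)$ when $T\ge 3k^2$.

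## 1 Introduction

Running a large language model (LLM) is expensive, and many queries are repeats. A cache of past answers avoids paying for them again. Zhu et al. [2] cast the choice of what to cache as a bandit problem, since the cost of a query is observed only when it misses the cache. Yang et al. [1] added heterogeneous query sizes, which make the best cache the solution of a knapsack problem. They also stressed that an LLM cache cannot prefetch. An evicted answer can be stored again only when its query returns and is paid for.

Both works assume that queries are drawn independently from a fixed distribution. Without that assumption, any deterministic policy can be made to miss in every round. Even with it, [1] leaves open how regret must depend on $M$ and $N$. We ask what such a cache can guarantee when nothing is assumed about the arrival sequence.

There are two challenges. (1) One request can change a knapsack optimum almost entirely, and each new entry then costs a miss. For a cache of $k$ entries, standard low-switching algorithms therefore give only $\widetilde O(k\sqrt T)$ regret, even with known costs. Rounding a fractional solution moves few entries, but the integrality gap causes linear regret. (2) Low-switching algorithms need inputs that are independent of their random choices. Here the cost estimates depend on which queries were missed, and hence on those choices.

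We propose **Anchored Cache Bandits** (ACB), which has three main components:

1) *Anchors and local moves.* The policy holds a random integral knapsack solution, called the anchor, and makes small fractional moves around it. An exchange inequality shows that traffic which forces the anchor to change also lets the local moves earn enough to pay for the change.

2) *Pinning and capacity allocation.* Each dyadic size class runs its own learner, and a master divides the capacity among the classes. A query that is missed many times in a short window is pinned, at almost no expected cost.

3) *Audits and reseeding.* Costs are learned from lower confidence bounds and a few deliberate misses. A resampling rule keeps the random seed of the learners independent of the estimates they receive.

**Theoretical analysis.** All results concern expected regret against a static cache, on arrival sequences fixed in advance.

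1) *Regret bound.* For integer sizes and stochastic costs in $[0,1]$, ACB has regret $O(\sqrt{kT}\log^2(3MT))$ against every feasible cache with at most $k$ entries, where $k$ is an input (Theorem 5.1).

2) *Optimality.* The standard $\Omega(\sqrt{kT})$ bound holds already for unit sizes, unit costs and i.i.d. arrivals (Proposition 6.1). In the worst case, unequal sizes, unknown costs, arbitrary arrivals and the lack of prefetching together cost at most a squared logarithm.

3) *Role of the knapsack.* Some downward-closed constraints allow regret $\sqrt{kT}$ with prefetching but force $\Omega(k\sqrt T)$ without it, for $T\ge3k^2$ (Theorem 6.2). So Theorem 5.1 does not extend to general combinatorial constraints.

**Table 1: Summary of results.** The first bound is given as quoted in [1].

| Work | Sizes | Arrivals | Costs | Prefetching | Regret |
|---|---|---|---|---|---|
| [2] | equal | i.i.d. | seen on misses | none | $\widetilde O(MN\sqrt T)$ |
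| [1] | unequal | i.i.d. | seen on misses | none | $\widetilde O(\sqrt{MNT})$ |
| [6] | equal | arbitrary | known | paid | $\widetilde O(\sqrt{kT})$ |
| [8] | unequal | arbitrary | known | free | order $\sqrt T$, against half the optimum |
| [10], over all feasible sets | unequal | arbitrary | known | none | $\widetilde O(k\sqrt T)$ |
| **Theorem 5.1** | unequal | arbitrary | seen on misses | none | $\widetilde O(\sqrt{kT})$ |

## 2 Related work

**Cache for LLMs:** Our model is that of [1, 2] with arbitrary arrivals. We keep their use of lower confidence bounds, and the recommend-and-wait rule of [1]. Later work has studied semantic matching over continuous query spaces [3]. We consider exact matches.

**No-regret caching:** For equal sizes and known costs, the rate $\sqrt{kT}$ was established in [4, 5], and fetching costs were treated in [6, 7]. The analysis in [6] uses the fact that one request changes at most one entry of the perturbed leader, which fails for knapsacks. The closest work on unequal sizes is that of Mhaisen et al. [8], who allow free prefetching and compete with half the optimum. With free prefetching and known costs, exponential weights over all feasible sets already gives $\widetilde O(\sqrt{kT})$. Our contribution is to reach this rate with neither.

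**Knapsack constraints and switching costs:** General low-switching methods appear in [9, 10, 11], and our master is the shrinking dartboard of [10]. Our pinning rule adapts the idea of Kapralov and Panigrahy [12] and Daniely and Mansour [13] of paying for a change of strategy out of its own gains. Size classes and the rebalancing of a distribution over caches come from generalized caching [14, 15]. Computing maximum-entropy distributions by counting follows [16].

**Multi-armed bandit:** Levy et al. [17] study equal-size paging with unknown stochastic costs. They obtain cost $O(\log k)\,\mathrm{OPT}+\widetilde O(\sqrt{NT})$ against the offline dynamic optimum, a guarantee incomparable to ours. They also identify the difficulty that samples depend on the randomness of the cache. Our audits use importance weighting [18], and our probes resemble Morris counters [19].

## 3 Problem Setting

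### 3.1 Caching with Variable Size Queries

Let $\mathcal Q$ be a set of queries, possibly infinite and unknown to the agent. Query $q$ and its answer have total size $S(q)\in\mathbb N_+$. A set $A$ is *feasible* if $S(A)=\sum_{q\in A}S(q)\le M$.

Each time the LLM processes $q$, it incurs an independent cost in $[0,1]$. The law of this cost depends only on $q$ and has unknown mean $C^*(q)$. Other bounded ranges follow by scaling. We identify sets with indicator vectors and write $z_+=\max\{z,0\}$.

### 3.2 Online Learning

**Online cache bandit.** A sequence $q_1,\dots,q_T$ is fixed in advance, and the cache starts at $\mathcal M_1=\emptyset$. If $q_t\in\mathcal M_t$, the agent pays nothing and observes no cost. Otherwise it pays and observes a cost $C_t$, and learns $S(q_t)$. It then chooses

$$\mathcal M_{t+1}\subseteq\mathcal M_t\cup\{q_t\},\qquad S(\mathcal M_{t+1})\le M. \tag{1}$$

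As in [1], statistics about past queries do not count toward $M$.

**Learning objective.** The regret against a feasible set $A$ is

$$Reg_T(A)=\mathbb E\sum_{t=1}^T C^*(q_t)\big(A(q_t)-\mathcal M_t(q_t)\big).$$

The set $A$ may depend on the whole arrival sequence and on the mean costs.

## 4 Anchored Caching with Comparable Sizes

We first solve a *loading game* with full information. Items have known sizes $s_i\in[1,2]$, and the capacity is $m\ge1$. In round $t$ the learner picks any $X_t$ with $s(X_t)\le m$. It then sees an item $i_t$ and a weight $w_t\in[0,1]$, both fixed in advance, and earns $w_tX_t(i_t)$. It also pays

$$\mathrm{loads}(X)=\sum_t|X_t\setminus X_{t-1}|,\qquad X_0=\emptyset.$$

### 4.1 Algorithm

**Full sets:** Discard items larger than $m$, and add $\lfloor m\rfloor+1$ dummy items of size one. A request for a discarded item becomes a request of weight zero for a dummy. Let $n$ be the resulting number of items, and let

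$$\mathcal F=\{X: m-1<s(X)\le m\}$$

be the family of *full* sets. Every feasible set extends to a full set by adding dummies. Every item lies in some full set and outside another.

**Anchor:** Split time into batches of $\lceil m^2\rceil$ rounds. For a distribution $\mu$ on $\mathcal F$ with marginals $x^\mu$, put

$$\mathcal H(\mu)=H(\mu)+\sum_i H\big(\mathrm{Bernoulli}(x^\mu_i)\big),$$

where $H$ is Shannon entropy. Let $G_r$ be the vector of total weights received before batch $r$. The anchor of that batch has law

$$\mu_r=\arg\max_\mu\ \eta\langle G_r,x^\mu\rangle+\mathcal H(\mu),\qquad \eta=\sqrt{m\ln(en)/T}. \tag{2}$$

The joint entropy limits how often the anchor changes. The marginal entropies limit what is lost by updating it only once per batch.

**Local moves:** Put $\gamma=8\eta$. For an anchor $X$ and $g\ge0$, let $y(g)$ be the maximizer in

$$F_X(g)=\max_{y\in[0,1]^n,\ \langle s,y\rangle\le s(X)}\ \langle g,y-X\rangle-\frac{\|y-X\|_2^2}{2\gamma}. \tag{3}$$

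We round $y(g)$ so that, when it stays near $X$, the set played is usually $X$ itself. The capacity wasted by rounding is then proportional to the displacement.

> **Algorithm 1: Anchored caching.** For each batch $r$:
> 1. Draw the anchor $X\sim\mu_r$, maximally coupled with the previous anchor.
> 2. In each round, compute $y(g)$ for the weights $g$ received so far in this batch.
> 3. Play the set given by the rounding in Lemma A.1.

### 4.2 Bound in the Loading Game

**Theorem 4.1.** *For sizes in $[1,2]$, every fixed input sequence and every $A$ with $s(A)\le m$, Algorithm 1 satisfies*

$$\mathbb E\Big[\sum_t w_t\big(A(i_t)-X_t(i_t)\big)+\mathrm{loads}(X)\Big]=O\big(\sqrt{mT\ln(en)}+m\big).$$

The proof is in Appendix A. Only the sum of the two terms is bounded. The algorithm may load many items, but then it earns correspondingly more than every static set.

## 5 Anchored Cache Bandits

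Fix $1\le k\le T$ and set

$$L=\ln(3MT),\qquad \sigma=\lceil\sqrt{T/k}\rceil,\qquad \tau=k\sigma .$$

Then $\sqrt{kT}\le\tau\le2\sqrt{kT}$ and $T\le\sigma\tau$. Split time into *windows* of $\tau$ rounds.

### 5.1 Algorithm

We first build a full-information *planner*. In round $t$ it recommends a set $Z_t$ and then receives an input $(i_t,w_t,v_t)$, with $w_t\in[0,1]$ and $v_t\in[0,k]$.

**Size classes:** The planner's items are the labels in $[M]\times[T]$, where $(s,t)$ has size $s$. A query is identified with the label consisting of its size and its first arrival time. For $0\le j\le\log_2M$, class $j$ contains the sizes in $[2^j,2^{j+1})$.

For every class $j$ and integer $M_j\le M$ with $m=M_j2^{-j}\in[1,2k]$, run Algorithm 1 with capacity $m$, sizes divided by $2^j$, and weights $w_t/2$. Requests in other classes are given to it as dummy requests of weight zero. If $m<1$, the class stores nothing.

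**Pinning:** Modify the output $X_t$ of each such learner as follows. Put $\Delta=44\tau/m$ and

$$p(\beta)=\mathbb I\{\beta\ge\Delta\}\min\{1,e^{\beta/\Delta}/T\}.$$

Let $\beta_i$ be the total weight $w_t$ of the requests for $i$ that $X$ has missed so far in this window. Item $i$ is *pinned* if $p(\beta_i)\ge U_i$, where $U_i$ is uniform on $(0,1]$ and redrawn in each window. Fix an independent uniformly random order of the items. When $r$ items are pinned, the modified output $Y_t$ is the union of the pinned items and the first

$$\min\big\{|X_t|,\ \max\{|X_t|-2r,\lfloor m/4\rfloor\}\big\} \tag{4}$$

items of $X_t$.

**Capacity allocation:** Let $\mathcal E$ be the set of nonnegative integer vectors $e=(M_j)_j$ with $\sum_jM_j\le M$ and $\sum_jM_j2^{-j}\le2k$. Let $Y_t^e$ be the union of the corresponding modified outputs. It is feasible and has at most $2k$ items. Define

$$\ell_t(e)=v_t\big(1-Y^e_t(i_t)\big)+|Y^e_t\setminus Y^e_{t-1}|,\qquad p_t(e)\propto\exp\Big(-\frac1\tau\sum_{t'<t}\ell_{t'}(e)\Big).$$

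Start with $e_1\sim p_1$ and recommend $Z_t=Y^{e_t}_t$. Keep $e_{t+1}=e_t$ with probability $\exp(-\ell_t(e_t)/\tau)$, and otherwise draw $e_{t+1}\sim p_{t+1}$.

All randomness of the planner is collected in a *seed* $\omega$. We write $Z_t(\omega)$ for the recommendation obtained by replaying the past inputs with seed $\omega$. It remains to say how the inputs and seeds are chosen.

**Request types:** Let $n_t$ count the requests for $q_t$ up to and including round $t$, and let $n'_t$ count those among them in the current window. Round $t$ is *warm-up* if $n_t\le\sigma$, *young* if $\sigma<n_t\le\tau$, and *old* if $n_t>\tau$. Queries larger than $M$ add no regret. We give them an arbitrary label and treat all their requests as warm-up.

Each young request is *audited* independently with probability $1/(k+1)$. Its coin is tossed at the preceding request for the same query. Warm-up and audited requests are *forced*, meaning that the policy arranges to miss them. The probability $\alpha_t$ of not being forced is $0$, $k/(k+1)$ and $1$ for the three types.

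**Lower confidence bound:** Let $\overline C_u(q)$ be the mean of the first $u$ costs recorded for $q$ by Algorithm 2, and put

$$\widehat C_u(q)=\Big(\sqrt{\overline C_u(q)}-\sqrt{2L/u}\Big)_+^2,\qquad \rho_q=\frac{L^{3/2}}{\sqrt{\sigma\widehat C_\sigma(q)}}\in(0,\infty].$$

A young round is *bursty* if $n_t'>\rho_{q_t}n_t$. Each query has a *published count* $u(q)$, initially $\sigma$. To *publish* $q$ is to raise $u(q)$ to the number of costs recorded for $q$, if that number is larger. Let $u_t$ be the value of $u(q_t)$ at the start of round $t$. The inputs are $w_t=v_t=0$ in warm-up rounds, and otherwise

$$w_t=\alpha_t\widehat C_{u_t}(q_t),\qquad v_t=\begin{cases}kC_t\,\mathbb I\{t\text{ is audited}\}&\text{if $t$ is bursty},\\ w_t&\text{if not.}\end{cases} \tag{5}$$

> **Algorithm 2: Anchored Cache Bandits (ACB).** Draw a seed $\omega$. For $t=1,\dots,T$:
> 1. Let $Z_t=Z_t(\omega)$, and serve $q_t$.
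> 2. Record $C_t$ if the round is warm-up, or if it is not bursty and $q_t\notin Z_t$.
> 3. Append the label of $q_t$ and the weights $(w_t,v_t)$ to the inputs.
> 4. If the round is old, *probe* with probability $1/u_t$. A probe draws a fresh seed $\omega'$.
>    - If $q_t\notin Z_t$, the probe *succeeds*: publish $q_t$ and set $\omega\leftarrow\omega'$.
>    - Otherwise publish nothing, and set $\omega\leftarrow\omega'$ exactly when $q_t\notin Z_t(\omega')$.
> 5. If a window ends, publish all queries and draw a fresh $\omega$.
> 6. Let $\mathcal M_{t+1}$ consist of the queries in $(\mathcal M_t\cup\{q_t\})\cap Z_{t+1}(\omega)$ whose next request is not forced.

Step 6 guarantees (1). It also ensures that forced requests and requests outside $Z_t$ are misses, so every cost that the algorithm uses is observed.

### 5.2 Regret Bound

**Theorem 5.1.** *Let $M\ge1$ and $1\le k\le T$ be given. For all integer sizes, all cost distributions on $[0,1]$, every arrival sequence fixed in advance, and every $A$ with $S(A)\le M$ and $|A|\le k$, ACB satisfies*

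$$Reg_T(A)=O\big(\sqrt{kT}\,\ln^2(3MT)\big),$$

*with an absolute constant. An implementation with this guarantee uses an expected number of real arithmetic operations polynomial in $M$ and $T$.*

The proof is in Appendices B–D. Only requested queries matter, so $k=\min\{M,T\}$ covers all feasible sets. Conditioning on the arrivals then gives regret $\widetilde O(\sqrt{MT})$ in the i.i.d. model of [1], which removes the factor $\sqrt N$. If at most $l_{max}$ queries fit together and this number is known, the bound becomes $\widetilde O(\sqrt{l_{max}T})$.

## 6 Lower Bounds

The first bound is standard (compare [4, 5]) and is included for completeness.

**Proposition 6.1.** *Let $M=k\le T$, with $2k$ queries of unit size and unit cost. For every policy there is an i.i.d. arrival law under which its expected regret against the $k$ most probable queries is at least $\sqrt{kT}/12$.*

For the second bound, replace the capacity constraint by a family $\mathfrak J$ of allowed caches that is closed under taking subsets.

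**Theorem 6.2.** *For every $k$ there is such a family on $2k+1$ unit-cost queries, with sets of at most $k$ entries, for which the following hold.*

1. *If any set in $\mathfrak J$ may be chosen in each round, regret $\sqrt{kT}$ is achievable.*
2. *If $\mathcal M_{t+1}\subseteq\mathcal M_t\cup\{q_t\}$ is required and $T\ge3k^2$, every policy has $\max_{A\in\mathfrak J}Reg_T(A)\ge k\sqrt T/96$ on some fixed sequence.*

Both proofs are in Appendix E.

## 7 Conclusion

The worst-case regret of the LLM cache bandit against caches of $k$ entries is $\widetilde\Theta(\sqrt{kT})$, for both i.i.d. arrivals and arbitrary fixed sequences. A knapsack constraint allows this rate without prefetching, whereas general constraints do not.

A gap of $\log^2(3MT)$ remains between the bounds. The running time is polynomial in $M$ rather than $\log M$, the constants are large, and we have not evaluated ACB experimentally. We also leave open whether one policy can combine our guarantee with a problem-dependent bound for i.i.d. arrivals.

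## Appendix A: Proof of Theorem 4.1

Fix a batch with $b\le2m^2$ rounds and total weight vector $g$. Its *net reward* is the weight earned minus the loads, counted as if play starts at the anchor $X$ and returns to $X$ at the end. Every full set satisfies $|X|\le m$ and $s(X)\ge\max\{1,m-1\}\ge m/2$.

**Lemma A.1 (Rounding).** *Let $a^*=\min\{1,\gamma\max_{i\notin X}g_i\}$. The points $y(\cdot)$ can be rounded online to feasible sets with expected net reward at least*

$$\langle g,X\rangle+F_X(g)-8\gamma b-8m\min\{1,a^*+17\gamma m\}.$$

*Proof.* **The fractional path.** Let $g^t$ be the weight received before round $t$ of the batch, and let $y^t=y(g^t)$, so that $y^1=X$. The optimality conditions for (3) give

$$y^t_i=\mathrm{clip}_{[0,1]}\big(X_i+\gamma(g_i^t-\nu_ts_i)\big),$$

where $\nu_t\ge0$ is the least value making $\langle s,y^t\rangle=s(X)$. Such a value exists because this size is continuous and nonincreasing in $\nu_t$, is at least $s(X)$ at zero, and tends to zero.

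The multiplier $\nu_t$ is nondecreasing in $t$. So only coordinate $i_t$ can increase after round $t$, and it increases by at most $\gamma$. Hence

$$F_X(g^{t+1})-F_X(g^t)\le w_t(y^{t+1}_{i_t}-X_{i_t})\le w_t(y^t_{i_t}-X_{i_t})+\gamma .$$

Since $F_X(0)=0$, summing gives

$$\sum_tw_ty^t_{i_t}\ge\langle g,X\rangle+F_X(g)-\gamma b. \tag{6}$$

For $i\notin X$ we have $y_i^t\le a^*$. Put $\zeta=\min\{1,\gamma\nu_t\}$. For $i\in X$ we have $\zeta-\gamma g_i^t\le1-y^t_i\le2\zeta$. Therefore

$$\sum_{i\in X}s_i(\zeta-\gamma g_i^t)\le\sum_{i\in X}s_i(1-y_i^t)=\sum_{i\notin X}s_iy_i^t\le\gamma\sum_{i\notin X}s_ig_i^t .$$

This gives $\zeta\le2\gamma b/s(X)\le8\gamma m$, and so $\|y^t-X\|_\infty\le a^*+16\gamma m$.

**The rounding.** Simulate $K=\lceil1/\gamma\rceil$ caches, all initially equal to $X$, and follow one chosen uniformly at the start of the batch. In round $t$ the first

$$K_t=\Big\lceil K\max_{t'\le t}\|y^{t'}-X\|_\infty\Big\rceil$$

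caches are *active*. The others still equal $X$. The final active fraction is $\pi=K_b/K\le\min\{1,a^*+17\gamma m\}$.

The vector $z^t=K_tX+K(y^t-X)$ lies in $[0,K_t]^n$ and has $\langle s,z^t\rangle\le mK_t$. With $\theta=(1-2/m)_+$, we keep item $i$ in exactly $\lfloor\theta z^t_i\rfloor$ active caches. To update, empty the newly active caches, delete surplus occurrences, and then insert each missing occurrence into an active cache that lacks the item.

Insertions occur only if $m>2$. Throughout them, the active caches have total size at most $(m-2)K_t$, so one of them has size at most $m-2$. If a cache overflows, it contains an item that this light cache lacks, and we move that item there. The light cache stays feasible. An overflow is at most 2, so two moves suffice. Each insertion thus causes at most three loads.

We have $z_i^{t+1}-z_i^t\le(K_{t+1}-K_t)X_i+K\gamma\,\mathbb I\{i=i_t\}$ and $\lceil K\gamma\rceil\le2K\gamma$. So there are at most $mK_b+2K\gamma b$ insertions. Returning to $X$ takes at most $mK_b$ further loads. The followed cache therefore makes at most $4m\pi+6\gamma b$ loads in expectation.

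It holds $i$ in round $t$ with probability

$$\frac{(K-K_t)X_i+\lfloor\theta z_i^t\rfloor}{K}\ge y_i^t-\frac{2\pi}m-\gamma .$$

Relative to (6), this loses at most $4m\pi+\gamma b$. Adding the losses proves the lemma. ∎

Next we compare all anchors with one threshold. Order the items by decreasing $g_i/s_i$. Let $D$ be the longest prefix with $s(D)\le m-1$, and let $\lambda$ be the ratio of the next item. Then $s(D)>m-3$. The prefix together with that item has size at least $m/2$, so $0\le\lambda\le2b/m\le4m$. The vector $\tilde g=g-\lambda s$ is nonnegative on $D$ and nonpositive elsewhere. Define

$$h(z)=\max_{0\le a\le1}\Big(az-\frac{a^2}{2\eta}\Big),\qquad \Gamma(X)=\sum_{i\in X\triangle D}h(|\tilde g_i|).$$

**Lemma A.2 (Exchange).** *From every anchor $X$, the expected net reward is at least*

$$\langle g,X\rangle+\Gamma(X)-64\eta b-\min\{7400\eta m^2,20m\}.$$

*Proof.* Let $I=D\setminus X$ and $J=X\setminus D$, so that $0<s(J)-s(I)<3$. For $i\in I\cup J$, let $a_i=\min\{1,\eta|\tilde g_i|\}$ be the maximizer defining $h(|\tilde g_i|)$.

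Tile $[0,s(I))$ by intervals of lengths $s_i$, $i\in I$. Let $f_I$ equal $a_i$ on the interval of $i$, and zero outside $[0,s(I))$. Define $f_J$ likewise, and put $f=\max\{f_I,f_J\}$. Let $a'_i$ be the average of $f$ over the interval of $i$. Then $a_i\le a_i'\le1$, and Jensen's inequality gives

$$\|a'\|_2^2\le\sum_{i\in I\cup J}s_i(a_i')^2\le2\int f^2\le2\sum_{i\in I\cup J}s_ia_i^2\le4\|a\|_2^2 .$$

Obtain $y$ from $X$ by adding $a'_i$ for $i\in I$ and subtracting $a'_i$ for $i\in J$. Then

$$\langle s,y-X\rangle=-\int_{s(I)}^{s(J)}f\ \in\ [-3\|a\|_\infty,0],$$

so $y$ is admissible in (3). Using $g=\tilde g+\lambda s$ and $\gamma=8\eta$,

$$F_X(g)\ge\sum_{i\in I\cup J}|\tilde g_i|a_i-12m\|a\|_\infty-\frac{\|a\|_2^2}{4\eta}=\Gamma(X)+\frac{\|a\|_2^2}{4\eta}-12m\|a\|_\infty .$$

Substitute this into Lemma A.1. Apart from $8\gamma b=64\eta b$, the shortfall from $\langle g,X\rangle+\Gamma(X)$ is at most $20m$. Also, $g_i\le(\tilde g_i)_++8m$ gives $a^*\le8\|a\|_\infty+8\gamma m$. So the same shortfall is at most

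$$76m\|a\|_\infty-\frac{\|a\|_\infty^2}{4\eta}+1600\eta m^2\le7400\eta m^2. \qquad∎$$

Let $\Phi_r$ be the maximum in (2) divided by $\eta$. The next lemma shows that the surplus $\Gamma$ covers both the growth of $\Phi_r$ and the change of anchor.

**Lemma A.3 (Anchor).** *If $g$ is the weight vector of batch $r$ and $\delta=\mathrm{TV}(\mu_r,\mu_{r+1})$, then*

$$\Phi_{r+1}-\Phi_r+m\delta\le\mathbb E_{X\sim\mu_r}\big[\langle g,X\rangle+\Gamma(X)\big]+\min\{4\eta m^2,5m\}.$$

*Proof.* Write $\mathrm{kl}$ for Bernoulli relative entropy. For $\vartheta\in\mathbb R^n$, let $\mu_\vartheta(X)\propto e^{\langle\vartheta,X\rangle}$ on $\mathcal F$, let $\xi_i=1/(1+e^{\vartheta_i-\eta G_{r,i}})$, and put

$$\Psi(\vartheta)=\ln\sum_{X\in\mathcal F}e^{\langle\vartheta,X\rangle}+\sum_i\ln\big(1+e^{\eta G_{r,i}-\vartheta_i}\big).$$

Expanding the relative entropies shows that, for every $\mu$,

$$\Psi(\vartheta)=\eta\langle G_r,x^\mu\rangle+\mathcal H(\mu)+\mathrm{KL}(\mu\|\mu_\vartheta)+\sum_i\mathrm{kl}(x_i^\mu\|\xi_i). \tag{7}$$

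For every full $X$ we have $\Psi(\vartheta)\ge\sum_{i\in X}(\vartheta_i)_++\sum_{i\notin X}(-\vartheta_i)_+$. Thus $\Psi(\vartheta)\ge\|\vartheta\|_\infty$, and $\Psi$ has a minimizer. There the gradient vanishes, so $\xi=x^{\mu_\vartheta}$. By (7), $\mu_\vartheta=\mu_r$ and $\min\Psi=\eta\Phi_r$.

Let $x,x'$ be the marginals of $\mu_r,\mu_{r+1}$. All their coordinates lie in $(0,1)$. Applying (7) at the minimizer with $\mu=\mu_{r+1}$ gives

$$\Phi_{r+1}-\Phi_r=\langle g,x'\rangle-\frac1\eta\mathrm{KL}(\mu_{r+1}\|\mu_r)-\frac1\eta\sum_i\mathrm{kl}(x_i'\|x_i). \tag{8}$$

For $i\in D$ we claim that

$$\tilde g_i(x_i'-x_i)-\mathrm{kl}(x_i'\|x_i)/\eta\le(1-x_i)h(\tilde g_i).$$

This is clear if $x_i'\le x_i$. Otherwise write $x_i'-x_i=a(1-x_i)$ with $a\in[0,1]$. The second derivative of $\mathrm{kl}(\cdot\|x_i)$ is at least $1/(1-x_i)$ on $[x_i,1)$. So $\mathrm{kl}(x'_i\|x_i)\ge(1-x_i)a^2/2$, which proves the claim. For $i\notin D$, the symmetric argument gives the bound $x_ih(|\tilde g_i|)$. These bounds sum to $\mathbb E_{X\sim\mu_r}\Gamma(X)$.

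The sizes of full sets differ by less than one, so $\lambda\langle s,x'-x\rangle\le4m\delta$. Pinsker's inequality gives $\mathrm{KL}(\mu_{r+1}\|\mu_r)\ge2\delta^2$. Substitute these bounds into (8), and use $5m\delta-2\delta^2/\eta\le\min\{4\eta m^2,5m\}$. ∎

**Proof of Theorem 4.1.** Changing the anchor costs at most $m\delta$ loads in expectation. By Lemmas A.2 and A.3, the expected net reward of batch $r$, after paying for this change, is at least

$$\Phi_{r+1}-\Phi_r-O\big(\eta b+\min\{\eta m^2,m\}\big).$$

There are at most $T/m^2$ complete batches and at most one incomplete batch. The first anchor costs at most $m$ loads.

The final potential is at least $\sum_tw_tA(i_t)$, since $A$ extends to a full set and $\mathcal H\ge0$. By subadditivity and concavity of entropy,

$$\mathcal H(\mu)\le2\sum_ix_i^\mu\ln(e/x_i^\mu)\le2m\ln(en).$$

So $\Phi_1\le2m\ln(en)/\eta$. Summing over batches gives the bound $O(m\ln(en)/\eta+\eta T+m)$. ∎

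## Appendix B: The Planner on Fixed Inputs

In this appendix the inputs are deterministic. For a class learner with capacity $m\in[1,2k]$ and modified output $Y$, define its *excess* by

$$\mathrm{exc}(Y)=\sum_{i}\sum_{\text{windows }W}\Big(\sum_{t\in W:\,i_t=i}w_t\big(1-Y_t(i)\big)-\frac{46\tau L}{m}\Big)_+ ,$$

where $i$ ranges over the class.

**Lemma B.1 (Pinning).** *The sets $Y_t$ have size at most $m$. For every $A$ in the class with $s(A)\le m$, counting only requests in the class,*

$$\mathbb E\Big[\sum_tw_t\big(A(i_t)-Y_t(i_t)\big)+\mathrm{loads}(Y)+\mathrm{exc}(Y)\Big]=O(\sqrt{mTL}).$$

*Proof.* At any time $r\le\tau/\Delta=m/44$ items are pinned, with total size at most $2r$. Rule (4) either removes $2r$ items from $X_t$ or keeps at most $m/4$ of them. In both cases $s(Y_t)\le m$.

Condition on the trajectory $X$. Let $P$ be the total number of pinning events. Let $V_+$ be the weight of requests that are pinned and outside $X_t$. Let $V_-$ be the weight of requests in $X_t$ that (4) removes. Then $Y$ earns at least the reward of $X$ plus $V_+-V_-$.

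An item is surely pinned once $\beta_i\ge\Delta L$. So in one window its unpinned requests outside $X_t$ have weight at most $\Delta L+1\le46\tau L/m$. Hence $\mathrm{exc}(Y)\le V_-$.

The count (4) is nondecreasing and 1-Lipschitz in $|X_t|$. Thus one insertion into $X_t$, or one deletion from it, brings at most one new item into the kept part. Deletions do not outnumber insertions. A pin causes at most one load, and its expiry at most two. Therefore $\mathrm{loads}(Y)\le2\,\mathrm{loads}(X)+3P$.

Items are removed only if $|X_t|>m/4$, and then at most $2r$ are removed. The random order is independent of $X$ and of the pins, so a given item is removed with probability at most $8r/m$. A pin lasts at most $\tau$ rounds, which gives $\mathbb EV_-\le(8\tau/m)\mathbb EP$. Since $\tau/m\ge1/2$,

$$\mathbb E[2V_-+3P]\le\tfrac12\Delta\,\mathbb EP .$$

At most $T/\Delta$ item–window pairs reach $\beta_i\ge\Delta$, and when one first does so, $p(\beta_i)\le e^2/T$. From then on, a request of weight $w$ missed by $X$ raises $p(\beta_i)$ by at most $2wp(\beta_i)/\Delta$. The same request contributes $wp(\beta_i)$ to $\mathbb EV_+$. So $\mathbb EP\le(e^2+2\mathbb EV_+)/\Delta$, and $\mathbb E[2V_-+3P-V_+]\le e^2/2<4$.

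The expression in the lemma is therefore at most

$$\mathbb E\Big[\sum_tw_t\big(A(i_t)-X_t(i_t)\big)+2\,\mathrm{loads}(X)\Big]+4 .$$

Apply Theorem 4.1 to the weights $w_t/2$, with $n\le3MT$ and $m\le2T$. ∎

Now fix a feasible $A$ with $|A|\le k$. Let $A_j$ be its part in class $j$, and put $m_j=S(A_j)2^{-j}\in[|A_j|,2|A_j|]$. Then $e^*=(S(A_j))_j$ lies in $\mathcal E$. Write $Y=Y^{e^*}$, and let $\mathrm{exc}(Y)$ be the sum of the excesses over the classes with $A_j\ne\emptyset$.

**Lemma B.2 (Allocation).** *For every fixed input sequence,*

$$\mathbb E\Big[\sum_tw_t\big(A(i_t)-Y_t(i_t)\big)+\sum_tv_t\big(Y_t(i_t)-Z_t(i_t)\big)+\mathrm{loads}(Z)+\mathrm{exc}(Y)\Big]\le O(\tau L^2)+\frac5\sigma\sum_tv_t .$$

*Proof.* There are $O(L)$ classes and $\sum_jm_j\le2k$. By Lemma B.1 and Cauchy–Schwarz,

$$\mathbb E\Big[\sum_tw_t\big(A(i_t)-Y_t(i_t)\big)+\mathrm{loads}(Y)+\mathrm{exc}(Y)\Big]\le O(\tau L). \tag{9}$$

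In particular, $\mathbb E\,\mathrm{loads}(Y)\le T+O(\tau L)$.

Condition on all class learners. This fixes the losses $\ell_t(e)\in[0,3k]$. Put $\delta_t=\sum_ep_t(e)(1-\exp(-\ell_t(e)/\tau))$. The identity

$$p_t(e)\exp(-\ell_t(e)/\tau)=(1-\delta_t)p_{t+1}(e)$$

shows by induction that $e_t\sim p_t$, so the master redraws with probability $\delta_t$. Multiplying the identities for $e^*$ gives

$$\sum_t\delta_t\le\ln|\mathcal E|+\frac1\tau\sum_t\ell_t(e^*).$$

Since $z\le(1+z)(1-e^{-z})$, we have $\langle p_t,\ell_t\rangle\le(\tau+3k)\delta_t$. A redraw adds at most $2k$ loads. Hence

$$\mathbb E\Big[\sum_tv_t\big(1-Z_t(i_t)\big)+\mathrm{loads}(Z)\Big]\le\Big(1+\frac5\sigma\Big)\Big(\sum_t\ell_t(e^*)+\tau\ln|\mathcal E|\Big).$$

Here $\sum_t\ell_t(e^*)=\sum_tv_t(1-Y_t(i_t))+\mathrm{loads}(Y)$ and $\ln|\mathcal E|=O(L^2)$. Remove the conditioning, add (9), and use $T/\sigma\le\tau$. ∎

## Appendix C: The Regret Bound in Theorem 5.1

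Let $T_q$ be the number of requests for $q$. We may assume $T_q\ge1$ for all $q\in A$. Whether a cost is recorded is decided before it is drawn. So we may generate the recorded costs of each query from an i.i.d. *tape*, and all other costs independently of the tapes.

Let $\omega_t$ be the seed at the start of round $t$. Let $\mathcal G_t$ be generated by the entire tapes and by the following data from rounds before $t$: the audit indicators, the inputs, whether a probe occurred, whether it succeeded, and the published counts. Then $u_t$, $w_t$ and the event that $t$ is bursty are $\mathcal G_t$-measurable.

The audit coin of round $t$ is independent of $(\mathcal G_t,\omega_t)$. Indeed, before that round it affects only the physical cache, on which the seeds, records and inputs do not depend.

**Lemma C.1 (Reseeding).** *Given $\mathcal G_t$, the seed $\omega_t$ has the law of a fresh seed. The expected number of seed changes at unsuccessful probes is at most the expected number of successful probes.*

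*Proof.* We use induction on $t$. Revealing the audit coin, the probe coin or the cost of a bursty round does not change the law of $\omega_t$. After a successful probe or the end of a window, the seed is fresh.

For an unsuccessful probe, let $B=\{\omega:q_t\notin Z_t(\omega)\}$. This set is determined by $\mathcal G_t$. Let $p$ be its probability under a fresh seed. Given failure, $\omega_t$ has the fresh law conditioned on the complement of $B$. With probability $p$, it is replaced by a seed with the fresh law conditioned on $B$. The resulting mixture is the fresh law.

Finally, a probe succeeds with probability $p$, and it fails with a seed change with probability $(1-p)p\le p$. ∎

**Lemma C.2 (Probes).** *The expected number of seed changes is $O(\sigma L)$. For every $q$,*

$$\mathbb E\sum_{t\text{ old}:\ q_t=q}\frac{1-Z_t(q)}{\sqrt{u_t}}\le20\sqrt{T_q}.$$

*Proof.* Call an old round with $q_t=q\notin Z_t$ a *trial*. Each trial records a cost and is a successful probe with conditional probability $1/u_t$.

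Suppose a success leaves $u(q)\in[2^r,2^{r+1})$. Necessarily $2\le2^r\le T_q$. With conditional probability at least $(1-2^{-r})^{2^r}\ge1/4$, none of the next $2^r$ trials succeeds. In that case any later success leaves $u(q)\ge2^{r+1}$. So each such range accounts for at most four successes in expectation.

The expectation in the statement equals $\mathbb E\sum_{\text{successes}}\sqrt{u_t}$, which is at most $4\sum_{2^r\le T_q}2^{(r+1)/2}\le20\sqrt{T_q}$.

At most $T/\tau\le\sigma$ queries become old, and each has $O(L)$ successes in expectation. There are at most $\sigma$ windows. Lemma C.1 bounds the remaining seed changes. ∎

**Step 1: From the cache to the recommendation.** Write $c_t=C^*(q_t)$ and $a_t=A(q_t)$. A forced round has regret at most $a_t$. Each query in $A$ has at most $\sigma+\tau/(k+1)\le2\sigma$ forced requests in expectation. These rounds contribute at most $2\tau$.

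Suppose $t$ is not forced and $q_t\in Z_t\setminus\mathcal M_t$. Let $t'$ be the preceding request for $q_t$. By step 6, $q_t$ was absent from some recommendation in $(t',t)$, so it was loaded into $Z$ during $(t',t]$. Distinct such misses are charged to distinct loads. Therefore

$$Reg_T(A)\le2\tau+\mathbb E\sum_t\alpha_tc_t\big(a_t-Z_t(q_t)\big)+\mathbb E\,\mathrm{loads}(Z). \tag{10}$$

**Step 2: Applying the planner's bound.** Replay the realized inputs with an independent fresh seed. Averaging over that seed only, let $y_t$ and $z_t$ be the probabilities that $q_t$ belongs to $Y_t^{e^*}$ and to the recommendation, respectively. Let $d_t$ be the expected number of items loaded into the recommendation in round $t$. All three numbers are $\mathcal G_t$-measurable.

Lemma C.1 gives $\mathbb E[Z_t(q_t)\mid\mathcal G_t]=z_t$. Moreover,

$$|Z_t\setminus Z_{t-1}|\le|Z_t(\omega_t)\setminus Z_{t-1}(\omega_t)|+2k\,\mathbb I\{\omega_t\ne\omega_{t-1}\}.$$

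So Lemmas C.1 and C.2 give $\mathbb E\,\mathrm{loads}(Z)\le\mathbb E\sum_td_t+O(\tau L)$.

For $q\in A_j$ put $\theta_q=46\tau L/m_j$, and define

$$\Xi=\sum_{q\in A}\sum_{\text{windows }W}\Big(\sum_{t\in W:\,q_t=q}w_t(1-y_t)-\theta_q\Big)_+ .$$

Lemma B.2 holds for every realization of the inputs. By Jensen's inequality, its excess term is at least $\Xi$. Let $\bar v_t=\mathbb E[v_t\mid\mathcal G_t]\le1$. This equals $\alpha_tc_t$ in bursty rounds and $w_t$ otherwise. Taking expectations over the inputs gives

$$\mathbb E\Big[\sum_t\big(w_t(a_t-y_t)+\bar v_t(y_t-z_t)+d_t\big)+\Xi\Big]\le O(\tau L^2).$$

Now $\alpha_tc_t(a_t-z_t)=w_t(a_t-y_t)+\bar v_t(y_t-z_t)+R_t$, where

$$R_t=\begin{cases}(\alpha_tc_t-w_t)(a_t-y_t)&\text{if $t$ is bursty},\\(\alpha_tc_t-w_t)(a_t-z_t)&\text{otherwise.}\end{cases}$$

Combining these facts with (10),

$$Reg_T(A)\le O(\tau L^2)+\mathbb E\Big[\sum_tR_t-\Xi\Big]. \tag{11}$$

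**Step 3: Confidence bounds.** Consider the mean of $u$ i.i.d. variables in $[0,1]$ with expectation $c$. By Hoeffding [20], it is at least $a\ge c$, or at most $a\le c$, with probability at most $\exp(-u\,\mathrm{kl}(a\|c))$ in each case. Also $\mathrm{kl}(a\|c)\ge(\sqrt a-\sqrt c)^2$. So, except with probability $2Te^{-2L}\le1/T$,

$$\Big|\sqrt{\overline C_u(q)}-\sqrt{C^*(q)}\Big|\le\sqrt{2L/u}\qquad\text{for all $q$ and }1\le u\le T_q .$$

Since $R_t\le1$, failure contributes at most one to (11). The event depends only on the tapes, so it belongs to every $\mathcal G_t$. On it,

$$0\le C^*(q)-\widehat C_u(q)\le6\sqrt{C^*(q)L/u}. \tag{12}$$

We bound the contributions on this event. There $R_t\le0$ if $q_t\notin A$, and $R_t=0$ in warm-up rounds. Queries with $C^*(q)<144L/\sigma$ contribute at most $144LT/\sigma\le144\tau L$ in total.

It remains to consider $q\in A$ with $T_q>\sigma$ and $c=C^*(q)\ge144L/\sigma$. For such a query, (12) gives

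$$\frac c2\le\widehat C_u(q)\le c\quad(\sigma\le u\le T_q),\qquad \frac{L^{3/2}}{\sqrt{\sigma c}}\le\rho_q\le\frac{\sqrt2L^{3/2}}{\sqrt{\sigma c}}. \tag{13}$$

We will also use $\sum_{q\in A}\sqrt{T_q}\le\sqrt{kT}\le\tau$.

**Step 4: Rounds that are not bursty.** Here $R_t\le6\sqrt{cL/u_t}\,(1-z_t)$. In expectation, we may replace $1-z_t$ by $1-Z_t(q)$. By Lemma C.2, old rounds contribute $O(\sqrt{LT_q})$.

Consider a young, non-bursty round with $q\notin Z_t$, and suppose it records the $j$-th cost of $q$. At most $n'_t\le\rho_qT_q$ of these $j$ costs come from the current window. All the others have been published. So $u_t\ge\max\{\sigma,j-\rho_qT_q\}$. Splitting at $j=2\rho_qT_q$, these rounds contribute at most

$$6\sqrt{cL}\Big(\frac{2\rho_qT_q}{\sqrt\sigma}+\sum_{j\le T_q}\sqrt{2/j}\Big)=O\Big(\frac{L^2T_q}\sigma+\sqrt{LT_q}\Big).$$

The sum of both contributions over $q\in A$ is $O(\tau L^2)$.

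**Step 5: Bursty rounds.** Put $\varepsilon_q=12\sqrt{L/(\sigma c)}\le1$. By (12) and (13), $R_t\le\varepsilon_qw_t(1-y_t)$.

A bursty round requires $\rho_q<1$. In such a round, the number of requests for $q$ before the current window is less than $(1-\rho_q)n_t$. So the request count grows by a factor of at least $e^{\rho_q}$ between bursty rounds in different windows. At most $1+L/\rho_q\le2L/\rho_q$ windows therefore contain a bursty round for $q$.

Each such window contributes at most $\varepsilon_q\theta_q$ plus its own term in $\Xi$. By (13), $\varepsilon_q\cdot2L/\rho_q\le24$. Since $|A_j|\le m_j$, all bursty rounds together contribute at most

$$\Xi+24\sum_{q\in A}\theta_q\le\Xi+O(\tau L^2).$$

Substituting Steps 3–5 into (11) gives $Reg_T(A)=O(\tau L^2)=O(\sqrt{kT}L^2)$. ∎

## Appendix D: Running Time

We count real arithmetic operations, including exponentials, logarithms and uniform random draws. There are $O(ML)$ class learners, each with at most $3MT$ items. Computing (3), rounding and pinning take polynomial time.

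Before rescaling, sizes are integers. Knapsack dynamic programming therefore evaluates the function $\Psi$ of Lemma A.3 and its gradient, and samples from $\mu_\vartheta$, in polynomial time. The function $\Psi$ is convex and $(m+1)$-smooth. Its minimizer has maximum norm at most $\Psi(0)\le2n+\eta T$. Gradient descent thus finds an $\epsilon$-minimizer $\vartheta$ in time polynomial in $M$, $T$ and $1/\epsilon$.

By (7), $\mathrm{KL}(\mu_r\|\mu_\vartheta)\le\epsilon$. Take $\epsilon=(mT)^{-2}$ and use $\mu_\vartheta$ in place of $\mu_r$. The total variation error is at most $1/(mT)$. The net reward of a batch of length $b$ is $O(mb)$ in absolute value, and an anchor change costs at most $m$. So the bound in Theorem 4.1 changes by $O(1)$.

To couple consecutive anchor laws $\mu,\mu'$ maximally, keep $X$ with probability $\min\{1,\mu'(X)/\mu(X)\}$. Otherwise draw $X'\sim\mu'$ repeatedly, accepting with probability $(1-\mu(X')/\mu'(X'))_+$. The unconditional expected number of draws is at most one.

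The master's loss is a sum over classes. So $p_t$ can be sampled by a dynamic program that tracks $\sum_jM_j$ and $\sum_jM_j2^{-j}$, each of which takes polynomially many values. Finally, ACB replays the planner $O(T)$ times. This completes the proof of Theorem 5.1. ∎

## Appendix E: Proofs of the Lower Bounds

**Proof of Proposition 6.1.** Let $\epsilon=\frac13\sqrt{k/T}$ and draw $\xi$ uniformly from $\{\pm1\}^k$. Query $(i,b)\in[k]\times\{\pm1\}$ arrives with probability $(1+\epsilon b\xi_i)/(2k)$. The best cache has hit probability $(1+\epsilon)/2$.

Let $\hat\xi_i$ be the posterior mean of $\xi_i$ given the arrivals before round $t$. The conditional hit probability of any policy is at most $\frac12+\frac\epsilon{2k}\sum_i|\hat\xi_i|$. Now $\mathbb E|\hat\xi_i|$ is the total variation distance between the laws of these arrivals under $\xi_i=1$ and $\xi_i=-1$. Flipping $\xi_i$ has relative entropy $\frac\epsilon k\ln\frac{1+\epsilon}{1-\epsilon}\le3\epsilon^2/k$ per round. Convexity and Pinsker's inequality give $\mathbb E|\hat\xi_i|\le\sqrt{1/6}<1/2$. The regret averaged over $\xi$ is thus at least $\epsilon T/4=\sqrt{kT}/12$. ∎

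**Proof of Theorem 6.2.** By the Gilbert–Varshamov bound, there is a binary linear code of length $k$, minimum distance at least $d=\lceil k/8\rceil$, and dimension $r\ge k/3$. After permuting coordinates, every pattern on the first $r$ coordinates extends to a codeword.

The queries are the pairs $(i,b)\in[k]\times\{0,1\}$ and one padding query that no cache may hold. For a codeword $x$, let $A_x=\{(i,x_i):i\in[k]\}$. Let $\mathfrak J$ consist of all subsets of the sets $A_x$. Exponential weights over these at most $2^k$ sets has regret at most $\sqrt{kT\ln(2)/2}$, which proves the first claim.

For the second claim, define a *block for $i$* as follows. Draw a fresh uniform bit $b$, request $(i,b)$ for $d$ consecutive rounds, and then sweep through all $2k$ pairs once. Use $n=\lfloor T/(3kr)\rfloor\ge T/(6kr)$ blocks for each $i\le r$, and fill the remaining rounds with the padding query.

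Without prefetching, the number of hits in a sweep is at most the number of entries at its start. Before a block begins, fix a codeword $x$ such that $A_x$ contains the current cache. There are three cases.

- If $b=x_i$, the block yields at most $d+k$ hits.
- If $b\ne x_i$ and $(i,b)$ is not stored before the sweep, it yields at most $k$ hits.
- If $b\ne x_i$ and $(i,b)$ is stored before the sweep, the cache at that moment lies in $A_{x'}$ for some $x'\ne x$. At most $k-d$ of its earlier entries survive, and no others can return before the sweep. The block yields at most $(d-1)+(k-d+1)=k$ hits.

So every policy has at most $k+d/2$ expected hits per block.

Every set $A_x$ has $k$ hits per sweep. Choose the codeword that agrees with the majority of the $n$ bits drawn for each $i\le r$. A sum of $n$ independent uniform signs has expected absolute value at least $\sqrt{n/2}$, by Khintchine's inequality. This codeword therefore has at least $rn(k+d/2)+\frac d2r\sqrt{n/2}$ expected hits. The expected regret is at least

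$$\frac d2\,r\sqrt{\frac n2}\ \ge\ \frac k{16}\sqrt{\frac{rT}{12k}}\ \ge\ \frac{k\sqrt T}{96},$$

and some fixed choice of the bits attains this value. ∎
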